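# The Sample Cost of Evaluating Membership Inference Security in Quantized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubinais, Formont, Piantanida and Gassiat proposed to assess the Membership Inference Security (MIS) of a quantized learning procedure without running attacks, through an indicator computed from per-sample losses. We determine how accurate any such assessment can be. A known procedure maps $n$ training points to a $d$-bit model, and an evaluator has $m$ data points and unlimited computation. For large $n$ and $n\le m\le 2^d/d^2$, the worst-case minimax error for the MIS is of order $\min\{1,\sqrt{(d-\log_2(m/n))/n}\}$. The lower bound already holds for the sign-quantized empirical mean. For that procedure, telling almost perfect security from almost total leakage takes $2^{d-\Theta(n)}$ samples, up to a factor $d$. If the indicator $r$ is known to satisfy $nr\ge R$, with $2\le R\lesssim d/n$, it takes $\exp(\Theta(d\log R/R))$ samples.

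## 1 INTRODUCTION

The MIS of a learning procedure measures its resistance to the best membership inference attack (MIA) [2]. It depends on the data distribution, so in practice it must be inferred from samples. The direct method trains many models on independent datasets and then fits an attack, which consumes a great deal of data.

Aubinais, Formont, Piantanida and Gassiat [1] proposed a shortcut for quantized models. Their indicator involves only means and variances of loss differences between codewords. They prove an asymptotic bound on the leakage when boundedly many codewords compete with the best one. They then estimate the indicator from validation losses and use it to rank quantizers with exponentially large codebooks.

We ask whether this method, or any refinement of it, can be made reliable for large codebooks. We allow higher moments, any number of checkpoints and unlimited retraining, and we limit only the amount of data. In the worst case, data sufficient for $T$ independent training runs removes no more uncertainty than deleting about $\log_2T$ bits from the model.

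### 1.1 Our contributions

- We find the minimax error of MIS evaluation up to universal constants (Theorems 3.1 and 3.2). A plug-in estimator attains this rate for every procedure, and the sign-quantized mean is a hardest procedure.
- We show that separating a MIS of $0.99$ from a MIS of $0.01$ takes exponentially many samples in the model size. So does ranking two quantizers (Theorem 3.3(a) and Corollary 3.4).
- We quantify what the indicator of [1] is worth for the sign-quantized mean. Knowing that $nr\ge R$ divides the exponent of the sample cost by $R/\log R$, up to constants (Theorem 3.3(b)).

### 1.2 Related work

**Quantization and MIS.** The MIS was introduced in [2], which also bounds it through mutual information. For a $d$-bit model this gives a leakage of $O(\sqrt{d/n})$ without using any data. The closest work to ours is [1], and [3] is a recent empirical study. Consistent estimators of the best advantage based on a given query appear in [4]. We know of no earlier minimax rate for the MIS of a known procedure.

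**Hardness of auditing.** Lower bounds for testing or estimating differential privacy [5, 6] count the runs of an unknown mechanism. They do not apply here. Our procedure is known, and $m$ points give $\binom mn$ training sets on which it can be run for free. Haghifam, Smith and Ullman [7] show that an attacker of a Gaussian mean estimator may need polynomially more than $n$ reference samples. We study the evaluator, who must estimate the success of a fully informed attacker.

**Techniques.** Proposition 4.2 uses the moment-matching method for distribution properties [8, 9], in the form given by Wu and Yang [10]. Its nodes are modeled on Špalek's dual polynomial [11]. Our upper bound combines Hoeffding's variance computation [12] with a splitting similar in spirit to presampling arguments [13]. What is new is the embedding of a distribution testing problem in a quantized mean, and the matching analysis of the plug-in estimator with far fewer samples than codewords.

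## 2 BACKGROUND AND NOTATIONS

### 2.1 Notations

Let $n\ge2$ and let $z_0,z_1,\dots,z_n$ be i.i.d. with law $P$. A **quantized learning procedure** $\mathcal A$ maps $\mathbf z=(z_1,\dots,z_n)$ to a codeword $\hat\theta_n$ in a finite codebook. It may be randomized: it outputs $a$ with probability $p_a(\mathbf z)$, a symmetric measurable function. We write $Pf=\int f\,dP$, $[N]=\{1,\dots,N\}$ and $\operatorname{sign}(0)=1$. Logarithms without a base are natural.

### 2.2 Membership inference security

We weight members and non-members equally. By [2], $\mathrm{MIS}_n(P,\mathcal A)=1-\Delta_n(P,\mathcal A)$, where the **leakage** is

$$\Delta_n(P,\mathcal A)=\big\|\mathbb P_{(\hat\theta_n,z_1)}-\mathbb P_{(\hat\theta_n,z_0)}\big\|_{TV}.$$

This is the largest difference between the true and false positive rates of an MIA.

### 2.3 The sign-quantized mean and its indicator

Our lower bounds concern data in $[-1,1]^d$, the loss $\ell(\theta,z)=\|\theta-z\|_2^2$, and

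$$\mathcal A_{\rm sign}(\mathbf z)=\operatorname{sign}(z_1+\dots+z_n)\in\{-1,1\}^d .$$

This procedure is the one-bit post-training quantization of the empirical risk minimizer. It also minimizes the empirical loss over the codebook, as the analysis in [1] requires. The codeword of smallest expected loss is $\bar\theta_1=\operatorname{sign}(\mathbb Ez_0)$, and the indicator of [1] is

$$r(P)=\frac12\min_{\bar\theta\ne\bar\theta_1}\frac{\big(\mathbb E[\ell(\bar\theta,z_0)-\ell(\bar\theta_1,z_0)]\big)^2}{\operatorname{Var}[\ell(\bar\theta,z_0)-\ell(\bar\theta_1,z_0)]}.$$

A ratio with zero variance counts as $+\infty$. Let $\mathcal P_R$ be the set of laws on $[-1,1]^d$ with $n\,r(P)\ge R$. Thus $\mathcal P_0$ contains all laws on $[-1,1]^d$.

### 2.4 Evaluators

**Definition 2.1.** An *evaluator* is any randomized function of $m\ge1$ i.i.d. points from $P$. It may depend on $\mathcal A$, $\ell$ and $n$.

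The count $m$ includes training and validation data. Both the estimation algorithm of [1] and its discriminator baseline are evaluators.

**Definition 2.2.** Consider the laws $P\in\mathcal P$ for which $\mathrm{MIS}_n(P,\mathcal A_{\rm sign})$ is either at least $1-\varepsilon$ or at most $\varepsilon$. The *sample cost* $m_\varepsilon(\mathcal P)$ is the least $m$ for which some evaluator identifies the correct case with probability at least $2/3$ for every such $P$.

## 3 LIMITS OF ATTACK-FREE MIS EVALUATION

### 3.1 The minimax error

Let $\hat P_m$ be the empirical law of the evaluator's sample.

**Theorem 3.1.** *Let $\mathcal A$ have at most $K$ codewords, let $m\le K$, and put $D=\log_2(nK/m)$. For every $P$,*

$$\mathbb E\,\big|\mathrm{MIS}_n(\hat P_m,\mathcal A)-\mathrm{MIS}_n(P,\mathcal A)\big|\le 9\sqrt{D/n}.$$

**Theorem 3.2.** *There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n\le m\le2^d/d^2$, and put $D=d-\log_2(m/n)$. Every evaluator $\hat M$ satisfies*

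$$\sup_{P\in\mathcal P_0}\mathbb E\,\big|\hat M-\mathrm{MIS}_n(P,\mathcal A_{\rm sign})\big|\ge c\min\big\{1,\sqrt{D/n}\big\}.$$

The two bounds match for $K=2^d$. Always answering "secure" has error at most $\min\{1,\sqrt{d/n}\}$, by Lemma A.1. Hence even $2^{d/2}$ samples improve on this constant answer by at most a constant factor.

### 3.2 Testing, ranking and the indicator

**Theorem 3.3.** *For every $\varepsilon\in(0,1/4]$ there is $C$ such that the following hold for $n\ge C$ and $d\ge Cn$.*

*(a) Over all distributions,*
$$2^{d-Cn}/d\;\le\; m_\varepsilon(\mathcal P_0)\;\le\;2^{d-n/C}.$$

*(b) For $2\le R\le d/(Cn)$,*
$$\frac1C\,\frac{d\log R}{R}\;\le\;\log m_\varepsilon(\mathcal P_R)\;\le\; C\,\frac{d\log R}{R}.$$

Part (b) allows $nr\to\infty$, the regime in which the indicator predicts security. This does not contradict the theorem of [1], whose assumptions restrict the number of competing codewords.

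For the mean in dimension $2d$, let the quantizer $\mathcal Q$ keep the signs of the first $d$ weights and set the others to zero. Let $\mathcal Q'$ do the same with the last $d$ weights.

**Corollary 3.4.** *With $\varepsilon,C,n,d$ as in Theorem 3.3, let $m\le2^{d-Cn}/d$. For every evaluator that ranks $\mathcal Q$ and $\mathcal Q'$, there is a law under which one has MIS at least $1-\varepsilon$, the other has MIS at most $\varepsilon$, and the ranking is wrong with probability at least $1/2-\varepsilon$.*

## 4 THE HARD DISTRIBUTIONS

A few rare training points act as *keys*. A key writes an identifier into the model. It also causes a summary of the training set to appear in one of $q$ slots, and fills the other slots with decoys. Membership leaks when the identifier predicts the slot. Deciding whether it does requires almost as many keys as there are identifiers.

### 4.1 Construction

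Fix $\kappa\in[1,n]$, positive integers $J,H,q,b,N$, and a law $\pi$ on $[N]\times[q]$. Let $\mu$ be the law of the coordinatewise sign of a sum of $n$ independent uniform vectors of $\{-1,1\}^b$. A point is generated from the following independent variables:

- uniform vectors $x^1,\dots,x^{JH}\in\{-1,1\}^b$;
- a *type* $t\in\{0,\dots,JH\}$, equal to each $j\ge1$ with probability $\kappa/(JHn)$;
- an *identifier* and a *slot* $(u,s)\sim\pi$;
- *decoys* $v_1,\dots,v_q\sim\mu$ and a uniform *shift* $\sigma\in\mathbb Z_H$.

The point is a **key** if $t\ge1$. Its coordinates form three blocks.

**Flags.** For $j\in[JH]$, flag $j$ equals $1-2n\mathbb 1\{t=j\}$.

**Slots.** There are $JH$ groups, each with $q$ slots of $b$ coordinates. Slot $i$ of group $j$ equals

$$\mathbf 1+\frac{x^j}{2H}-n\,\mathbb 1\{t=j\}\big(\mathbf 1-\mathbb 1\{i\ne s\}\,v_i\big).$$

**Identifier.** We use one of two encodings.

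- *Dense* ($H=1$, $N=2^h$). Identify $[N]$ with $\{-1,1\}^h$. The block equals $2^tu$ for a key and $0$ otherwise.
- *Sparse* ($H\ge2$, $N=H^h$). Identify $[N]$ with $\mathbb Z_H^h$ and set $u_0=0$. The block has $J$ parts, each made of cells $0,\dots,h$ of $H$ coordinates. A key has the value $1-2n$ at position $\sigma+u_l$ of each cell $l$ of part $t\bmod J$. All other entries equal $1$.

Any unused coordinates equal $1$. Let $P_\pi$ be the law of this point, rescaled to lie in $[-1,1]^d$. Rescaling changes neither the output, the leakage nor the indicator, so we ignore it below.

### 4.2 What the model shows

Let $k_j$ be the number of training points of type $j$. Let $X^j$ be the sum of $x^j$ over the training set, and let $V^j=\operatorname{sign}X^j$. We call all training variables other than the $x^j$ the *key data*.

In each slot of group $j$, the training sum is $X^j/(2H)$ plus $n$ times an integer vector determined by the key data. The entries of $X^j/(2H)$ have modulus at most $n/2$. This gives two properties.

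**(P1)** Given the key data, coordinate $l$ of each output slot in group $j$ is either constant or equal to $V^j_l$.

**(P2)** If $k_j=0$, group $j$ outputs only $+1$. If $k_j=1$, the key's slot $s$ outputs $V^j$, and every other slot $i$ outputs the key's decoy $v_i$.

Let $G$ be the event that there is at least one key and that the types of the keys are distinct modulo $J$. A union bound gives $\mathbb P(G)\ge1-e^{-\kappa}-\kappa^2/J$.

**(P3)** On $G$, the output flags and identifier block determine the type and identifier of the key of highest type.

Indeed, output flag $j$ is $-1$ exactly when $k_j\ge1$. In the dense encoding, $2^t$ exceeds the sum of all smaller powers of two. In the sparse encoding, each key has its own part, and cell $0$ of that part reveals the shift.

### 4.3 Two propositions

Define the **predictability** of the slot by

$$\Gamma(\pi)=\sum_u\pi(u)\sum_i\pi(i\mid u)^2 .$$

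For independent uniform signs $e_1,\dots,e_n$, put $\rho=\mathbb E[e_1\operatorname{sign}\sum_k e_k]=\mathbb E|\sum_ke_k|/n$. By Khintchine's inequality with its optimal constant [14] and Cauchy–Schwarz, $(2n)^{-1/2}\le\rho\le n^{-1/2}$. Let $\beta_b$ be the total variation distance between $\mathrm{Bin}(b,\frac12)$ and $\mathrm{Bin}(b,\frac{1+\rho}2)$.

**Proposition 4.1.** *For both encodings,*

$$\Big(1-e^{-\kappa}-\frac{\kappa^2}J\Big)\Gamma(\pi)\,\beta_b\le\Delta_n(P_\pi,\mathcal A_{\rm sign})\le\frac{2\kappa}n+\frac{\sqrt{e^{2b/n}-1}}2\Big(\kappa\sqrt{\Gamma(\pi)}+\frac{\kappa^2}J\Big).$$

**Proposition 4.2.** *For every $\xi\in(0,1)$ there are $q$, $N_0$ and $c_0>0$ such that, for all $N\ge N_0$, there are priors $\Pi_0,\Pi_1$ on the laws $\pi$ on $[N]\times[q]$ with the following properties.*

1. *Almost surely, $\Gamma(\pi)\le\xi$ under $\Pi_0$ and $\Gamma(\pi)\ge1-\xi$ under $\Pi_1$.*
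2. *For $k\le c_0N/\log N$, the laws of $k$ independent draws from $\pi$, averaged over $\Pi_0$ and over $\Pi_1$, are within $\xi$ in total variation.*

All proofs are in the supplementary materials.

## 5 CONCLUSION, LIMITATIONS AND PERSPECTIVES

Without assumptions on the data, no indicator computed from subexponentially many samples can reliably assess or rank the MIS of large quantized models. The plug-in estimator has the optimal error rate, although it is not computationally efficient.

These are worst-case results with large constants, and they do not dispute the empirical correlations reported in [1]. We have not determined the minimax rate for $m>2^d/d^2$. Our hard distributions contain rare points that strongly influence the model. It remains open whether a mild bound on that influence makes evaluation possible with polynomially many samples.

# Supplementary Materials

## A Proof of Theorem 3.1

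For a family $f=(f_a)$ of bounded symmetric functions of $n$ points and a law $Q$, set

$$\|f\|_Q=\frac12\sum_a\int\big|Q^{n-1}f_a(z,\cdot)-Q^nf_a\big|\,dQ(z).$$

This is a seminorm, and $\|p\|_Q=\Delta_n(Q,\mathcal A)$.

Fix $\tau\in(0,1]$ and define the list $\mathcal L(z,z')=\{a:P^{n-2}p_a(z,z',\cdot)>\tau\}$. It has at most $1/\tau$ elements. Split $p=f+g$, where

$$g_a(\mathbf z)=p_a(\mathbf z)\,\mathbb 1\{a\in\mathcal L(z_i,z_j)\text{ for some }i<j\}.$$

The part $g$ leaks little under every law, and the leakage of $f$ can be estimated.

**Lemma A.1.** *For every law $Q$,*
$$\|p\|_Q\le\sqrt{\frac{\log K}{2n}},\qquad\|g\|_Q\le\frac2n+\sqrt{\frac{\log(n^2/\tau)}{2n}}.$$

**Lemma A.2.** *For $m\ge n$,*
$$\mathbb E\big|\|f\|_{\hat P_m}-\|f\|_P\big|\le\frac{n^2(1+\sqrt K)}m+\Big(n+\frac12\Big)\sqrt{\frac{K\tau}m}+\frac1{2\sqrt m}.$$

*Proof of Theorem 3.1.* Suppose first that $m<n^3\sqrt K$. Then $K<n^6(K/m)^2\le(nK/m)^6$. By Lemma A.1, both leakages lie in $[0,\sqrt{3D/n}]$, and the claim follows.

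Otherwise take $\tau=m/(Kn^3)$. The bound of Lemma A.2 is then at most $n^{-1/2}+3/n$. Apply Lemma A.1 to $g$ with $Q=P$ and with $Q=\hat P_m$. By the triangle inequality, the expected error is at most

$$\frac1{\sqrt n}+\frac7n+\sqrt{\frac{2\log(n^5K/m)}n}.$$

Since $\log(n^5K/m)\le5D\log2$, $D\ge1$ and $n\ge2$, this is at most $9\sqrt{D/n}$. ∎

*Proof of Lemma A.1.* Let $\phi_a(z)=\mathbb 1\{Q^{n-1}g_a(z,\cdot)>Q^ng_a\}$. For $\mathbf z\sim Q^n$, put $Z_a=\frac1n\sum_k(\phi_a(z_k)-Q\phi_a)$. By symmetry of $g_a$,

$$\|g\|_Q=\mathbb E\sum_ag_a(\mathbf z)Z_a\le\mathbb E\max\Big(\{0\}\cup\{Z_a:a\in\mathcal L(z_i,z_j),\ i<j\}\Big).$$

Index the variables in the maximum by $(i,j)$ and the position of $a$ in the list, using $0$ for missing positions. There are at most $\binom n2/\tau+1\le n^2/\tau$ of them.

The terms $k=i,j$ contribute at most $2/n$ to $Z_a$. Given $z_i$ and $z_j$, the codeword is fixed. By Hoeffding's lemma, the rest of $Z_a$ has moment generating function at most $e^{y^2/(8n)}$ at $y$. The expected maximum of $M$ such variables is at most $\sqrt{\log M/(2n)}$, which gives the second bound.

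For the first bound, replace $g$ by $p$, use $\sum_ap_a=1$, and maximize over the $K$ fixed codewords. ∎

*Proof of Lemma A.2.* By construction,

$$P^{n-2}f_a(z,z',\cdot)\le\tau\quad\text{for all }a,z,z'.\tag{1}$$

Let $y_1,\dots,y_m$ be the evaluator's sample. Put $F_a(z)=P^{n-1}f_a(z,\cdot)$ and $\hat F_a(z)=\hat P_m^{n-1}f_a(z,\cdot)$. Let $U_a$ be the average of $f_a(y_1,y_I)$ over the $(n-1)$-subsets $I$ of $\{2,\dots,m\}$.

With probability at least $1-\binom n2/m$, a sequence of $n-1$ uniform indices has no repetition and avoids the index $1$. Hence $\sum_a|\hat F_a(y_1)-U_a|\le n^2/m$.

Condition on $y_1$, so that $U_a$ has mean $F_a(y_1)$. Its variance is the average covariance of the terms indexed by two independent uniform subsets. There are three cases.

- Disjoint subsets contribute zero.
- The subsets share exactly one index with probability at most $n^2/m$. By (1), the covariance is then at most $\tau F_a(y_1)$.
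- They share two or more indices with probability at most $n^4/m^2$. The covariance is then at most $F_a(y_1)$.

Since $\sum_aF_a\le1$, Cauchy–Schwarz gives

$$\mathbb E\sum_a|\hat F_a(y_1)-F_a(y_1)|\le\frac{n^2}m+\sqrt{K\Big(\frac{\tau n^2}m+\frac{n^4}{m^2}\Big)}.\tag{2}$$

Now $\|f\|_{\hat P_m}=\frac12\sum_a\hat P_m|\hat F_a-\hat P_m\hat F_a|$. Replacing $\hat F_a$ by $F_a$ costs at most the right side of (2) in expected absolute value. As $F_a\le\tau$, replacing $\hat P_mF_a$ by $PF_a$ then costs at most $\frac12\sum_a\sqrt{\tau PF_a/m}\le\frac12\sqrt{K\tau/m}$.

What remains is the empirical mean of the function $\frac12\sum_a|F_a-PF_a|$. This function takes values in $[0,1]$ and has expectation $\|f\|_P$, so the last error is at most $1/(2\sqrt m)$. ∎

## B Proof of Proposition 4.1

**Upper bound.** Write $x_1$ and $x_0$ for the collections $(x^j)_j$ of the points $z_1$ and $z_0$. A point is a key with probability $\kappa/n$, and otherwise it is a fixed function of its collection. Therefore

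$$\Delta_n\le2\kappa/n+\|\mathbb P_{(\hat\theta_n,x_1)}-\mathbb P_{(\hat\theta_n,x_0)}\|_{TV}.$$

Reveal the types, identifiers and shifts of the training points, which can only increase the distance. They have the same law in both experiments, and they determine the output flags and identifier block. Given them, the pairs formed by the output of group $j$ and the test vector $x^j$ are independent over $j$ in both experiments. So the conditional distance is at most the sum of the distances for the groups.

Let $\Lambda(v,x)$ be the density of $(V^j,x^j_1)$ with respect to the product of its marginals, and let $\chi^2$ be its variance under that product. For a single coordinate, this variance is the squared correlation of two binary variables. The variable $V^j_l$ equals $1$ with probability in $[\frac12,\frac34]$, so that squared correlation is at most $\frac43\rho^2\le2/n$. Independence of the coordinates gives $\chi^2\le e^{2b/n}-1$.

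There are three cases for group $j$.

- If $k_j=0$, the distance is zero.
- If $k_j\ge2$, it is at most $\chi/2$, by (P1) and data processing.
- If $k_j=1$, let $u$ be the key's identifier. By (P2), for a non-member the slot outputs $o_1,\dots,o_q$ are i.i.d. with law $\mu$ and independent of the test vector $x$. The member law has density $\sum_i\pi(i\mid u)\Lambda(o_i,x)$ with respect to this law. Given $x$, the variables $\Lambda(o_i,x)$ are independent with mean one. The distance is therefore at most $\frac\chi2\big(\sum_i\pi(i\mid u)^2\big)^{1/2}$.

We have $\sum_j\mathbb P(k_j=1)\le\kappa$ and $\sum_j\mathbb P(k_j\ge2)\le\kappa^2/J$. Identifiers are independent of types, so averaging and Jensen's inequality give the bound.

**Lower bound.** The attack reads a type $j$ and an identifier $u$ as in (P3), and draws $i\sim\pi(\cdot\mid u)$. It makes fixed choices when these are undefined. It recovers $x^j$ from the test point by reducing a slot of group $j$ modulo $n$. It then counts the agreements between $x^j$ and output slot $i$ of group $j$.

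The attack answers "member" if the count exceeds a threshold that attains $\beta_b$. Such a threshold exists because binomial laws have monotone likelihood ratios.

Condition on the key data and on the attack's randomness. This fixes $(j,i)$. For a non-member, the count has law $\mathrm{Bin}(b,\frac12)$. For a member, (P1) shows that it is a sum of independent Bernoulli variables with parameters in $\{\frac12,\frac{1+\rho}2\}$. The conditional advantage is thus always nonnegative.

By (P2), the advantage equals $\beta_b$ when $G$ holds and $i$ is the slot of the key of highest type. This event has probability $\mathbb P(G)\Gamma(\pi)$. ∎

## C Proof of Proposition 4.2

Set $\alpha=\xi^2/40$, $q=\lceil1/\alpha\rceil$, $\delta=\alpha/(7q)$ and $B=q/\alpha$. Put $Y=Nq$, $L=\lceil2\log_2Y\rceil$ and $w_{\max}=1+BL^2/\delta$. Terms $o(1)$ refer to $N\to\infty$ with $\xi$ fixed.

**Matching moments.** Consider the $L+2$ nodes $0,\delta,1^2,2^2,\dots,L^2$. The divided-difference weights $\omega_x=\prod_{x'\ne x}(x-x')^{-1}$ annihilate all polynomials of degree at most $L$. The weights $\omega_0$ and $\omega_\delta$ have opposite signs, and

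$$|\omega_0|=\frac1{\delta\,L!^2},\qquad|\omega_{i^2}|=\frac2{(i^2-\delta)(L-i)!\,(L+i)!}\le\frac4{i^2L!^2}\quad(1\le i\le L).$$

Hence $\sum_{i\ge1}|\omega_{i^2}|\le7\delta|\omega_0|$.

Normalize the positive and negative parts of $\omega$, and push them forward by $x\mapsto1+Bx/\delta$. This gives laws $\nu_0,\nu_1$ on $[1,w_{\max}]$ with equal moments up to order $L$. We label them so that $\nu_0$ contains the image of the node $0$. Then

$$\nu_0(\{1\})\ge1-7\delta,\qquad\nu_1([B,w_{\max}])=1.$$

For $e\in\{0,1\}$, let $w$ have law $\nu_e(dx)/x$ on $[1,w_{\max}]$, with the remaining mass at $0$. Both versions of $w$ have mean one, and their moments agree up to order $L$.

Draw i.i.d. copies $w_{ui}$ for $(u,i)\in[N]\times[q]$. Put $w_u=\sum_iw_{ui}$, $W=\sum_uw_u$ and $\pi(u,i)=w_{ui}/W$, with $\pi$ uniform if $W=0$. This defines two preliminary priors. By Chebyshev's inequality, $\mathbb P(W<Y/2)\le4w_{\max}/Y=o(1)$.

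**Predictability.** When $W>0$, and with $0/0=0$,

$$W\,\Gamma(\pi)=\sum_{u,i}\frac{w_{ui}^2}{w_u},\qquad W(1-\Gamma(\pi))=\sum_{u,i}\frac{w_{ui}(w_u-w_{ui})}{w_u}.$$

Let $e=0$. The expectation of $w_{ui}^2/w_u$ equals that of $w_{ui}/w_u$ when $w_{ui}$ is drawn from $\nu_0$ instead. All $q$ weights then equal $1$ with probability at least $1-7\delta q$. So the expectation is at most $1/q+7\delta q\le2\alpha$.

Let $e=1$. Every nonzero weight is at least $B$, so each term of the second sum has expectation at most $q/B=\alpha$.

By Markov's inequality, each prior satisfies its bound in property 1 except with probability $4\alpha/\xi+o(1)=\xi/10+o(1)$.

**Indistinguishability.** Let $\zeta=L/(12w_{\max})$, which is of order $1/\log N$. Given the weights, take an infinite i.i.d. sequence from $\pi$ and an independent $M\sim\mathrm{Poi}(\zeta W)$. The counts among the first $M$ terms are independent $\mathrm{Poi}(\zeta w_{ui})$ variables. Given the counts, the order of these terms is uniform.

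Expand the Poisson probabilities in powers of $\zeta w$ and use the matching moments. For one count, the distance between the two mixtures is at most

$$\sum_{l>L}\frac{(2\zeta w_{\max})^l}{l!}\le\sum_{l>L}2^{-l}=2^{-L},$$

where we used $l!\ge(l/3)^l$. So the laws of the first $M$ terms are within $Y2^{-L}\le1/Y$.

Moreover, $\mathbb EM=\zeta Y$ and $\operatorname{Var}M\le\zeta Y(1+L)$, so $\mathbb P(M<\zeta Y/2)=o(1)$. It follows that the laws of the first $k$ terms are within $o(1)$, uniformly over $k\le\zeta Y/2$. This range contains all $k\le c_0N/\log N$ for some $c_0>0$ depending only on $\xi$.

Finally, condition each prior on its bound in property 1. The total distance is at most $\xi/5+o(1)$, which is at most $\xi$ for large $N$. ∎

## D Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

**Lemma D.1.** *We have $\beta_b\ge1-2e^{-b/(16n)}$. If $b\le n$, then $\beta_b\ge\frac1{12}\sqrt{b/n}$.*

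*Proof.* The first bound follows from Hoeffding's inequality at the midpoint of the two means, with $\rho^2\ge1/(2n)$.

For the second, let $y=b^{-1/2}$ and let $Z$ be a sum of $b$ independent signs. If the signs are uniform, then $\mathbb E\sin(yZ)=0$. If they have mean $\rho$, then $\mathbb E\sin(yZ)=\operatorname{Im}(\cos y+\mathrm i\rho\sin y)^b$.

This complex number has modulus at least $\cos^by\ge1/2$. Its argument $b\arctan(\rho\tan y)$ lies between $\frac\pi4\rho\sqrt b$ and $\rho\sqrt b\tan1<\frac\pi2$. Its imaginary part is therefore at least $\rho\sqrt b/4$. Hence $\beta_b\ge\rho\sqrt b/8\ge\frac1{12}\sqrt{b/n}$. ∎

**Choice of parameters.** Fix $\varepsilon\in(0,1/4]$. All constants below depend only on $\varepsilon$. Put $A=\lceil16\log(4/\varepsilon)\rceil$ and $\kappa=\log(6/\varepsilon)$. Choose $\xi$ small and $J$ large so that

$$\max\{\xi,\kappa^2/J\}\le\varepsilon/6,\qquad e^A\big(\kappa\sqrt\xi+\kappa^2/J\big)\le\varepsilon.$$

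Take $q,N_0,c_0$ from Proposition 4.2. Let $n\ge(4\kappa/\varepsilon)^2$, $1\le b\le An$ and $N\ge N_0$. Put $\psi=\min\{1,\sqrt{b/n}\}$.

Then $e^{2b/n}-1\le e^{2A}\psi^2$ and $2\kappa/n\le\varepsilon\psi/2$. Proposition 4.1 gives

$$\Delta_n\le\varepsilon\psi\ \text{ under }\Pi_0,\qquad\Delta_n\ge(1-\varepsilon/2)\beta_b\ \text{ under }\Pi_1.\tag{3}$$

For $b=An$, Lemma D.1 turns this into

$$\mathrm{MIS}_n\ge1-\varepsilon\ \text{ under }\Pi_0,\qquad\mathrm{MIS}_n\le\varepsilon\ \text{ under }\Pi_1.\tag{4}$$

A sample of size $m$ from $P_\pi$ depends on $\pi$ only through one draw per key. The number of keys has mean $\kappa m/n$, and its law does not depend on $\pi$. Suppose that

$$N\ge N_0\quad\text{and}\quad\frac mn\le\frac{c_0\xi}\kappa\,\frac N{\log N}.\tag{5}$$

By Markov's inequality and Proposition 4.2, the laws of the evaluator's sample under the two priors are then within $2\xi\le\varepsilon$. Every test between the priors has average error probability at least $(1-\varepsilon)/2>1/3$.

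In the dense encoding we take $N=2^{d-J-Jqb}$. There is then a constant $C_1$ such that (5) holds whenever

$$\lceil m/n\rceil\le2^{d-C_1b}/d.\tag{6}$$

*Proof of Theorem 3.2.* Use the dense encoding with $\varepsilon=1/50$ and $b=\min\{n,\lfloor D/(2C_1)\rfloor\}$. The assumption on $m$ gives $D\ge\log_2n+2\log_2d$. For large $n_0$, it follows that $b\ge1$ and

$$C_1b\le D/2\le D-1-\log_2d.$$

Since $\lceil m/n\rceil\le2^{d-D+1}$, condition (6) holds.

By (3) and Lemma D.1, the leakages under the two priors are separated by at least $0.99\psi/12-\psi/50=\psi/16$. Thresholding $\hat M$ in the middle of this gap gives a test between the priors. So for some $P_\pi$, the error of $\hat M$ is at least $\psi/32$ with probability at least $1/3$. Finally, $\psi$ is at least a constant times $\min\{1,\sqrt{D/n}\}$. ∎

*Proof of Theorem 3.3(a).* The lower bound follows from (4) and (6), with $b=An$ and $C\ge C_1A$.

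For the upper bound, an estimator with expected error at most $1/12$ suffices, by thresholding at $1/2$ and Markov's inequality. Take $m=\lfloor2^{d-n/C}\rfloor$ in Theorem 3.1. Then $D\le n/C+\log_2n+1$, so $9\sqrt{D/n}\le1/12$ when $C$ is large and $n\ge C$. ∎

*Proof of Corollary 3.4.* In the construction for Theorem 3.3(a), draw $\pi_0\sim\Pi_0$ and $\pi_1\sim\Pi_1$ independently. Compare the laws $P_{\pi_0}\otimes P_{\pi_1}$ and $P_{\pi_1}\otimes P_{\pi_0}$. The MIS of each quantizer depends only on the factor it keeps, so (4) gives opposite rankings under the two laws. The laws of the evaluator's sample are within $2\varepsilon$, so the average error probability is at least $1/2-\varepsilon$. ∎

*Proof of Theorem 3.3(b), lower bound.* Use the sparse encoding with $b=An$, $H=\lceil40\kappa R\rceil$ and $h=\lfloor d/(2JH)\rfloor-1$. The identifier block uses at most $d/2$ coordinates. The flags and slots use $JH(1+qAn)$ coordinates, which is at most $d/2$ because $d\ge CRn$ with $C$ large.

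We check that $P_\pi\in\mathcal P_R$ for every $\pi$. Each coordinate has the form $1+x/(2H)-nT$. Here $x$ is zero or a uniform sign, $T\in\{0,1,2\}$ is independent of $x$, and $\mathbb P(T\ne0)\le\kappa/(Hn)$. The coordinate therefore has mean at least $1/2$ and variance at most $5n\kappa/H$. In particular, $\bar\theta_1=\mathbf 1$.

Flipping a set $I$ of weights increases the loss by $4\sum_{l\in I}z_{0,l}$. This has mean at least $2|I|$ and standard deviation at most $4|I|\sqrt{5n\kappa/H}$. Hence $n\,r(P_\pi)\ge H/(40\kappa)\ge R$.

Finally, $\log N=h\log H\ge c\,d\log R/R$ for a constant $c>0$. For large $C$, condition (5) holds for all $m\le\sqrt N$. Together with (4), this gives $m_\varepsilon(\mathcal P_R)>\sqrt N$. ∎

*Proof of Theorem 3.3(b), upper bound.* Let $P\in\mathcal P_R$. Flipping a single weight in the definition of $r$ shows that $n(\mathbb Ez_{0,l})^2\ge2R\operatorname{Var}z_{0,l}$ for every $l$. By Chebyshev's inequality, each weight of $\hat\theta_n$ differs from that of $\bar\theta_1$ with probability at most $1/(2R)$.

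By Markov's inequality, $\hat\theta_n$ lies with probability at least $49/50$ in the Hamming ball of radius $25d/R$ around $\bar\theta_1$. For a universal $C_2\ge1$, this ball has fewer than $K=\lceil\exp(C_2\,d\log R/R)\rceil$ elements.

For the analysis only, merge all codewords outside the ball into one. Under any law $Q$, this changes the leakage by at most the probability that the output leaves the ball. That probability is at most $1/50$ for $Q=P$. For $Q=\hat P_m$, its expectation is at most $1/50+n^2/m$.

Apply Theorem 3.1 to the merged procedure with $m=K$. The plug-in estimator for $\mathcal A_{\rm sign}$ then has expected error at most

$$9\sqrt{\frac{\log_2n}n}+\frac1{25}+\frac{n^2}K.$$

Since $K\ge2^{Cn}$ and $n\ge C$, this is at most $1/12$ for large $C$. As in part (a), $m_\varepsilon(\mathcal P_R)\le K$. ∎
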